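\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\bv}{{\bf b}}
\newcommand{\cv}{{\bf c}}
\newcommand{\ev}{{\bf e}}
\newcommand{\fv}{{\bf f}}
\newcommand{\gv}{{\bf g}}
\newcommand{\uv}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\wv}{{\bf w}}
\newcommand{\xv}{{\bf x}}
\newcommand{\yv}{{\bf y}}
\newcommand{\zerov}{{\bf 0}}
\newcommand{\onev}{{\bf 1}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\Am}{{\bf A}}
\newcommand{\Dm}{{\bf D}}
\newcommand{\Id}{{\bf I}}
\newcommand{\Km}{{\bf K}}
\newcommand{\Lm}{{\bf L}}
\newcommand{\Sm}{{\bf S}}
\newcommand{\Xim}{\boldsymbol{\Xi}}
\newcommand{\Ec}{{\cal E}}
\newcommand{\Fc}{{\cal F}}
\newcommand{\Hc}{{\cal H}}
\newcommand{\Jc}{{\cal J}}
\newcommand{\Tc}{{\cal T}}
\newcommand{\eps}{\varepsilon}

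\title{Combinatorial Graph Laplacian Estimation Under Cyclic Topology Constraints Is as Hard as Linear Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Edge weights are often learned from data by Gaussian maximum likelihood estimation over graph Laplacians. On a tree, the optimal weights have a simple closed form, even for one data sample. In this paper, we show that with cycles the same problem contains all of linear programming. Every bounded linear program can be turned, in nearly linear time, into one sample on a graph of maximum degree three, so that the learned weights are a scaled solution of the program to any prescribed accuracy. A subquadratic high-accuracy solver for Laplacian estimation would therefore give one for general sparse linear programs. As a case study, we consider one image on the four-neighbor pixel grid. We prove that deciding whether a given edge receives positive weight is P-hard. We also prove, with no complexity assumption, that no formula of polynomial size and polylogarithmic depth built from arithmetic, comparisons and matrix inversion can approximate the weights. In contrast, a closed form attains the optimal log-likelihood to within half a bit per node on every topology.
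\end{abstract}

\section{Introduction}
\label{sec:intro}
Most tools of graph signal processing \cite{Shuman} start from a weighted graph, whose weights often have to be learned from the signals themselves. A standard formulation \cite{Egilmez} takes an edge set $\Ec$ and the empirical covariance $\Sm$ of samples $\xv_1,\dots,\xv_N$, and solves
\begin{equation}
\label{eq:cgl}
 \underset{\Lm\in\mathbb{L}(\Ec)}{\text{minimize}}\quad
 -\log|\Lm|_\dagger+\text{trace}(\Lm\Sm)+\alpha\|\Lm\|_{1,\text{off}}.
\end{equation}
Here $\mathbb{L}(\Ec)$ consists of the combinatorial graph Laplacians (CGLs) with nonnegative weights on $\Ec$, and $|\cdot|_\dagger$ is the product of all eigenvalues but the smallest. The problem is convex. It is solved iteratively, by coordinate descent \cite{Egilmez,PavezOrtega}, splitting and majorization \cite{Zhao}, or proximal Newton steps \cite{Medvedovsky}.

Lu and Ortega \cite{LuOrtega} showed that no iteration is needed on a tree. There the optimal weight of an edge $e=(s,t)$ is
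\begin{equation}
\label{eq:cf}
 w_e=1/d_e,\qquad d_e:=\frac1N\sum_{i=1}^N(\xv_i(s)-\xv_i(t))^2+2\alpha .
\end{equation}
Their aim was a fast graph construction for applications that cannot afford a convex solver, such as learning a pixel graph from a single image. Since those graphs have cycles, they used \eqref{eq:cf} as an approximation. The cost of solving \eqref{eq:cgl} continues to motivate non-iterative substitutes \cite{Kjellson}.

In this work, we study what is possible once cycles are present, and address two questions. 1)~Laplacian linear systems \cite{SpielmanTeng} and minimum-cost flows \cite{Chen} can be solved to high accuracy in almost linear time. Should we expect the same for \eqref{eq:cgl}? 2)~Can a more elaborate formula than \eqref{eq:cf}, perhaps using sorting, thresholding and matrix inversion, give the weights at least on the pixel grid? Our contributions are the following. First, we reduce linear programming to \eqref{eq:cgl} in nearly linear time, using one sample and maximum degree three (Theorem~\ref{thm:lp}). Second, we show that one image on the four-neighbor grid can encode the dual of any minimum-cost flow problem, planar or not (Theorem~\ref{thm:grid}). It follows that finding the edges of the learned pixel graph is P-hard (Theorem~\ref{thm:phard}), and that the second question has an unconditional negative answer (Theorem~\ref{thm:formula}). Finally, we record a sharp bound on how close \eqref{eq:cf} gets in objective value. The hardness results concern worst-case data and high accuracy.

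Closed forms related to \eqref{eq:cf} are known for the graphical Lasso with acyclic support \cite{Fattahi} and for bridges in totally positive models \cite{Wang}. Am\'endola et al.\ \cite{Amendola} study \eqref{eq:cgl} without the sign constraints. They give a rational solution for chordal topologies and investigate the algebraic degree for others. That degree measures the difficulty of writing the solution exactly, and it does not by itself obstruct fast approximation. To our knowledge, no computational hardness result was known for the convex problem \eqref{eq:cgl}.

The closest results in spirit reduce general linear systems to structured ones \cite{KyngZhang}, and linear programs to two-commodity flow \cite{Itai,Ding} or to three-way transportation \cite{DeLoera}. In those works the target problem has linear equations that the reduction can use. Problem \eqref{eq:cgl} has only sign constraints and a fixed, strictly convex objective, so our main task is to make equations emerge from the log-determinant. For Theorem~\ref{thm:formula} we follow Mulmuley's idea \cite{Mulmuley} of deriving depth lower bounds from the complexity of a solution path. Exponentially complex paths are known for the Lasso \cite{Mairal}, and the folding map that we use is familiar from depth separation for neural networks \cite{Telgarsky}.

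Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} gives the reductions, including the case study of pixel grids. Section~\ref{sec:limits} derives the consequences for closed forms, and Section~\ref{sec:conclusion} concludes. The error estimates are proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}
A topology is a connected simple graph with $n$ nodes and edge set $\Ec$. An oriented edge $e=(s,t)$ has incidence vector $\xiv_e=\ev_t-\ev_s$, and $\Lm(\wv)=\sum_e w_e\xiv_e\xiv_e^T$. The reduced Laplacian is obtained by deleting the row and column of one node, and we write $T(\wv)$ for its determinant. By the matrix-tree theorem, $T(\wv)$ is the sum over spanning trees of the products of their weights, and $|\Lm(\wv)|_\dagger=nT(\wv)$ for $\wv\ge\zerov$. Up to a constant, \eqref{eq:cgl} is thus
\begin{equation}
\label{eq:J}
 \underset{\wv\ge\zerov}{\text{minimize}}\quad \Jc(\wv):=\sum_{e\in\Ec}d_ew_e-\log T(\wv).
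\end{equation}
We use the same expression for weights of any sign whose reduced Laplacian is positive definite, and set $\Jc=+\infty$ otherwise. Then $\Jc$ is strictly convex on its domain. If all $d_e>0$, problem \eqref{eq:J} has a unique solution $\wv^*$. We call $\wv\ge\zerov$ \emph{$\gamma$-optimal} if $\Jc(\wv)\le\Jc(\wv^*)+\gamma$.

Unless stated otherwise, there is one sample $\xv$ and $\alpha=0$, so that $d_e=(\xiv_e^T\xv)^2$. Section~\ref{app:ext} treats $\alpha>0$. We write $[M]=\{1,\dots,M\}$ and $u(C)=\sum_{e\in C}u_e$. All constants in $O(\cdot)$ are absolute.

\section{Cyclic Graph Weight Estimation}
\label{sec:main}
We first expand $\Jc$ around the tree solution. We then use this expansion to realize a special class of linear programs, and show that the class is universal. The last subsection treats the grid.

\subsection{Expansion Around the Acyclic Solution}
Let $\Tc$ be an oriented spanning tree, and call the other edges \emph{chords}. Suppose that for each chord $e$ the tree path $P_e$ between its endpoints is a directed path. Define a matrix indexed by the tree edges,
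\[
 \Km(\wv)=\text{diag}(d_aw_a)_{a\in\Tc}+\sum_{e\notin\Tc}w_e\vv_e\vv_e^T,
 \qquad \vv_e=\sum_{a\in P_e}\sqrt{d_a}\,\ev_a .
\]
Let $\Xim$ be the incidence matrix of $\Tc$ and $\Dm=\text{diag}(d_a)$. Since $\xiv_e=\pm\sum_{a\in P_e}\xiv_a$, we have $\Lm=\Xim\Dm^{-1/2}\Km\Dm^{-1/2}\Xim^T$. Deleting a row of $\Xim$ leaves a matrix of determinant $\pm1$, so $T(\wv)=\det\Km/\prod_a d_a$. Comparing $\text{trace}(\Km)$ with $\sum_e d_ew_e$ now gives the following identity.

\begin{lemma}
\label{lem:expand}
Let $\Jc_\Tc=n-1+\sum_{a\in\Tc}\log d_a$ be the value of the closed form \eqref{eq:cf} on $\Tc$. Then
\begin{equation}
\label{eq:expand}
 \Jc(\wv)=\Jc_\Tc+\Phi(\Km(\wv))+\sum_{e\notin\Tc}s_ew_e,\qquad s_e:=d_e-\sum_{a\in P_e}d_a,
\end{equation}
where $\Phi(\Km)=\text{\rm trace}(\Km)-\log\det\Km-(n-1)$.
\end{lemma}

Let $C_a$ be the set of chords $e$ with $a\in P_e$, and let $C_{aa'}=C_a\cap C_{a'}$. For $a\ne a'$,
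\begin{equation}
\label{eq:offdiag}
 K_{aa'}=\sqrt{d_ad_{a'}}\;w(C_{aa'}).
\end{equation}
This suggests the construction. Near the identity, $\Phi(\Km)$ is close to $\frac12\|\Km-\Id\|_F^2$, and the tree weights can make the diagonal of $\Km-\Id$ vanish. Each \emph{pair} of tree edges then penalizes the total weight of the chords through both, with strength $d_ad_{a'}$. By choosing the scales of the $d_a$, we turn some of these penalties into equations and make the others negligible.

\subsection{Realization of Laminar Programs}
\label{sec:laminar}
A list of sets is laminar if any two of them are nested or disjoint. Consider two laminar lists $\Fc_1,\Fc_2$ of nonempty subsets of $[M]$ that together cover $[M]$. Each member is labeled \emph{strong} or \emph{weak}. The \emph{constraint sets} are all the members, together with all nonempty intersections of a strong member of $\Fc_1$ and a strong member of $\Fc_2$. A \emph{laminar program} is
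\begin{equation}
\label{eq:laminar}
 \underset{\uv\ge\zerov}{\text{minimize}}\ \ \gv^T\uv\qquad
 \text{subject to}\ \ u(C)=t_C\ \text{ for every constraint set } C,
\end{equation}
where $|g_e|\le1$ and $|t_C|\le M$.

\emph{Topology.} For each $\Fc_i$, take its inclusion tree. It has a root, one node per member (equal members are stacked), and $M$ leaves. Insert balanced binary trees so that no node has more than two children. Join the two roots by a link, and subdivide every link one or more times. The result is $\Tc$. For each $e\in[M]$, add a chord $e$ between the two leaves numbered $e$. This graph $\Hc$ has maximum degree three. With one subdivision per link, it has $n=O(M+|\Fc_1|+|\Fc_2|)$ nodes, and in all cases $n\ge M$. Orient $\Tc$ from the leaves of the first tree toward the leaves of the second.

\emph{Sample.} Let $\delta>0$ be small. Set $\xv=0$ at the first root, and prescribe the increments $\xiv_a^T\xv$ on $\Tc$ as follows.
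\begin{center}
\begin{tabular}{|l|l|c|}
\hline
Type & Location & Increment\\
\hline
central edge $o$ & one edge between the roots & $1$\\
strong gadget & two edges of the link above a strong member & $\delta,\ \delta^2-\delta$\\
weak gadget & two edges of the link above a weak member & $\delta^2,\ -\delta^2$\\
tuning edge & one edge of the link above leaf $e$ of the first tree & $\tau_e$\\
filler & every other edge of $\Tc$ & $\delta^3$\\
\hline
\end{tabular}
\end{center}
An unordered pair of distinct tree edges with $C_{aa'}\ne\emptyset$ is \emph{heavy} if it consists of $o$ and a gadget edge, or of two strong gadget edges. Otherwise it is \emph{light}. The sets $C_{aa'}$ of the heavy pairs are exactly the constraint sets. Put
\begin{equation}
\label{eq:f}
 \theta=\delta^7,\qquad
 f_e=\delta^5g_e-2\sum_{\{a,a'\}\text{ heavy},\ e\in C_{aa'}}d_ad_{a'}\,t_{C_{aa'}} .
\end{equation}
Let $Z_e$ and $Y_e$ be the sum and the sum of squares of the increments on $P_e$, omitting the tuning edge. Then $s_e=(Z_e+\tau_e)^2-Y_e-\tau_e^2$, which is affine in $\tau_e$. We choose
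\begin{equation}
\label{eq:tau}
 \tau_e=\frac{\theta f_e-Z_e^2+Y_e}{2Z_e},\qquad\text{so that}\qquad s_e=\theta f_e .
\end{equation}
Note that $\xv$ is an affine function of the targets $t_C$ and the costs $\gv$.

Let $\uv^\circ\in[-M,M]^M$ satisfy all the equations in \eqref{eq:laminar}. Negative entries are allowed, which will be useful on the grid. Define comparison weights by
\begin{equation}
\label{eq:wcirc}
 w_e^\circ=\theta u_e^\circ\ \text{ on chords},\qquad w_a^\circ=1/d_a-\theta u^\circ(C_a)\ \text{ on }\Tc .
\end{equation}

\begin{lemma}
\label{lem:key}
There is an absolute constant $c_0>0$ such that the following holds whenever $0<\eps'\le1$ and $\delta\le c_0\eps'^2n^{-12}$. All $d_e$ are positive, $\|\xv\|_\infty\le2$, the weights $\wv^\circ$ are positive on $\Tc$, and $\Jc(\wv^\circ)<\infty$. If $\wv\ge\zerov$ and $\Jc(\wv)\le\Jc(\wv^\circ)+\delta^{20}$, then the scaled chord weights $u_e=w_e/\theta$ satisfy
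\[
 |u(C)-t_C|\le\eps'\ \text{ for every constraint set }C,\qquad \gv^T\uv\le\gv^T\uv^\circ+\eps'.
\]
\end{lemma}
The proof is in Section~\ref{app:key}. It rests on three scales: the equations have strength at least $\delta^4$, the cost has strength $\delta^5$, and all other terms are of order $\delta^6$. From now on, $\delta$ is the largest admissible power of $1/2$, and $\gamma=\delta^{20}/3$.

\subsection{Reduction from Linear Programming}
Consider a feasible program
\begin{equation}
\label{eq:lp}
 \text{minimize}\ \ \cv^T\yv\qquad\text{subject to}\ \ \Am\yv=\bv,\quad \yv\in[0,1]^q ,
\end{equation}
with $\cv\in[-1,1]^q$. The integer matrix $\Am$ has $\nu$ nonzero entries, no zero row or column, and $|A_{ij}|<2^B$. Any rational linear program with bounded variables takes this form after shifting, scaling and adding slack variables.

\emph{Removing the coefficients.} We use binary expansion, as in \cite{Itai,Ding}. A \emph{literal} is an unknown $v\in[0,1]$ or its complement $1-v$. A \emph{clause} prescribes the value of a sum of literals, with repetitions allowed. Put $y_{j,0}=y_j$, and for $1\le k\le B$ introduce $y_{j,k}$ with the clause
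\begin{equation}
\label{eq:halve}
 y_{j,k}+y_{j,k}+(1-y_{j,k-1})=1 ,
\end{equation}
so that $y_{j,k}=2^{-k}y_j$. Then $2^{-B}|A_{ij}|y_j$ is a sum of some of the $y_{j,k}$. Divide row $i$ of $\Am\yv=\bv$ by $2^B$ and write each $-v$ as $(1-v)-1$. The row becomes a clause whose value is affine in $b_i$. In total there are at most $4\nu B$ occurrences of literals.

\emph{Copying the unknowns.} An unknown $v$ with $m$ occurrences receives $4m$ variables, with positions taken modulo $4m$. The pairs $\{2i,2i+1\}$ are weak members of $\Fc_1$, and the pairs $\{2i+1,2i+2\}$ are weak members of $\Fc_2$. All have target $1$. These equations say that the even positions hold a common value $v$ and the odd positions hold $1-v$. For $0\le i<m$, we represent the $i$-th occurrence by position $4i$ if it is $v$, and by position $4i+1$ if it is $1-v$.

\emph{Imposing the clauses.} Let $\Gamma$ be a clause with $|\Gamma|$ occurrences. For $l=1,2$, let $C_l(\Gamma)$ be the union of the pairs in $\Fc_l$ that contain its representatives. Add $C_l(\Gamma)$ to $\Fc_l$ as a strong member, with the redundant target $|\Gamma|$. Representatives are at cyclic distance at least three from one another. Hence no pair contains two of them, and the lists remain laminar. For the same reason, no other position has representatives on both sides. It follows that $C_1(\Gamma)\cap C_2(\Gamma')$ is empty for $\Gamma\ne\Gamma'$, and is the set of representatives of $\Gamma$ for $\Gamma=\Gamma'$. We give this set the value of the clause as its target.

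Let $e_j$ be position $0$ of $y_{j,0}$. Put $g_{e_j}=c_j$, and set all other costs to zero. This is a laminar program with $M\le16\nu B$. An optimum of \eqref{eq:lp} gives a feasible $\uv^\circ$ of equal cost. Then $\wv^\circ\ge\zerov$, so Lemma~\ref{lem:key} applies to every $\gamma$-optimal $\wv$.

\emph{Errors.} Let $\hat v$ be the value of $\uv$ at position $0$ of the unknown $v$. Then $0\le\hat v\le1+\eps'$, and each position is within $M\eps'$ of $\hat v$ or of $1-\hat v$, according to its parity. So the values $\hat v$ satisfy each clause up to $2M^2\eps'$. By \eqref{eq:halve} and induction, $|\hat y_{j,k}-2^{-k}\hat y_{j,0}|\le2M^2\eps'$. Each row of $\Am\hat\yv=\bv$ therefore holds up to $2^{B+2}M^3\eps'$, and we take $\eps'=\eps/(2^{B+2}M^3)$. Finally, each chord lies in at most four members and each $P_e$ has $O(\log n)$ edges, so \eqref{eq:f} and \eqref{eq:tau} cost $O(\log n)$ operations per chord. We have proved our main result.

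\begin{theorem}
\label{thm:lp}
For every $\Am$ as above and $0<\eps\le1$, there are a topology of maximum degree three with $n=O(\nu B)$ nodes, edges $e_1,\dots,e_q$, numbers $\theta,\gamma\ge(\eps/(\nu2^B))^{O(1)}$, and an affine map $(\bv,\cv)\mapsto\xv$ with the following property. If \eqref{eq:lp} is feasible with optimal value {\rm OPT}, and $\wv$ is $\gamma$-optimal for the single sample $\xv$, then $\hat y_j=w_{e_j}/\theta$ satisfies
\[
 0\le\hat y_j\le1+\eps,\qquad \|\Am\hat\yv-\bv\|_\infty\le\eps,\qquad \cv^T\hat\yv\le{\rm OPT}+\eps .
\]
The topology and the sample can be computed with $O(n\log n)$ arithmetic operations once $\delta$ is fixed.
\end{theorem}

If the entries of $\bv$ and $\cv$ have $O(B+\log(\nu/\eps))$ binary digits, then each entry of $\xv$ is a fraction of that length, since it is a sum of dyadic increments and at most one $\tau_e$. Suppose that $\gamma$-optimal weights could be found in time $n^\lambda$, with $\lambda\ge1$, up to factors polynomial in $\log(n/\gamma)$ and the length of an entry. Then \eqref{eq:lp} could be solved to accuracy $\eps$ in time
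\[
 \nu^\lambda\cdot\text{poly}(B,\log(\nu/\eps)).
\]
No such algorithm is known for any $\lambda<2$. General solvers for programs with about $\nu$ variables and constraints run in roughly the current time for multiplying $\nu\times\nu$ matrices \cite{CLS,Ding}.

\subsection{Case Study: Pixel Grids}
\label{sec:grid}
The graphs of Theorem~\ref{thm:lp} need not be planar. On the four-neighbor grid we realize the duals of minimum-cost flow problems:
\begin{equation}
\label{eq:diff}
 \text{minimize}\ \ \cv^T\yv\qquad\text{subject to}\ \ y_{j_k}-y_{i_k}\ge b_k\quad(k=1,\dots,p).
\end{equation}
Here $\yv=(y_1,\dots,y_q)$, $y_0=0$, the indices $i_k\ne j_k$ lie in $\{0,\dots,q\}$, and $|b_k|,|c_j|\le1$. The bounds $0\le y_j\le1$ may be listed among the constraints. We obtain planarity by making every member of $\Fc_1$ and $\Fc_2$ an interval.

\emph{Points and arcs.} Place points $0,\dots,M$ on a line, and let $U_e=u_1+\dots+u_e$. Each point $e$ will have a label $\ell(e)\in\{0,\dots,q\}$ and an offset $h_e$, with the intended meaning $U_e=y_{\ell(e)}+h_e$. An \emph{arc} between points $e'<e$ of equal label stands for the interval $\{e'+1,\dots,e\}$ with target $h_e-h_{e'}$. Its equation is $U_e-h_e=U_{e'}-h_{e'}$.

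The points are grouped into consecutive \emph{layers}. In a layer, each label has an entry point and an exit point. The labels enter a layer in the reverse of the order in which they exit the previous one. We join each exit of layer $l$ to the corresponding entry of layer $l+1$ by a weak arc. These arcs are nested, and we put them in $\Fc_1$ for odd $l$ and in $\Fc_2$ for even $l$.

In a \emph{plain} layer, each label has a single point, which is both entry and exit. A \emph{swap} layer is the same, except that two adjacent labels $X,Y$ occupy seven consecutive points:
\begin{center}
\begin{tabular}{|l|ccccccc|}
\hline
point & 1&2&3&4&5&6&7\\
\hline
label & $X$&$Y$&$X$&$Y$&$X$&$Y$&$X$\\
role & entry&exit&&&&entry&exit\\
\hline
\end{tabular}
\end{center}
The strong arc $(1,5)$ and the weak arc $(2,4)$ go in the list of the incoming arcs. The strong arc $(3,7)$ and the weak arc $(4,6)$ go in the list of the outgoing arcs. There is no entry strictly between points $1$ and $5$, and no exit strictly between $3$ and $7$, so both lists are laminar. The two strong intervals intersect in the interval of the arc $(3,5)$, which is therefore a constraint set, and we give it the target of that arc. Thus $X$ passes through $1,5,3,7$ while $Y$ passes through $6,4,2$, and the labels exchange places. Strong arcs in different layers are disjoint, so no other constraint sets arise.

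\emph{Encoding the constraints.} Start with a plain layer in the order $0,\dots,q$. For each $k$, append a block of layers as follows. Make $i_k$ and $j_k$ adjacent by at most $q$ swaps, add two plain layers, and undo the swaps. The block ends with exit order $0,\dots,q$. In one of its plain layers, a point labeled $i_k$ is immediately followed by a point $e_k$ labeled $j_k$. After all the blocks, add a last plain layer. Then $M=O(pq^2)$. The outermost arcs between layers cover $[M]$, because the first exit of each layer precedes its last entry. Define
\[
 h_0=0,\qquad h_e-h_{e-1}=\begin{cases}-b_k,& e=e_k,\\ 1,&\text{otherwise,}\end{cases}
 \qquad g_e=\frac1q\sum_{j=e}^qc_j ,
\]
where $g_e=0$ for $e>q$.

Given $\yv^\circ\in[0,1]^q$, put $U^\circ_e=y^\circ_{\ell(e)}+h_e$. The resulting $\uv^\circ$ satisfies all the equations, and $|u_e^\circ|\le2$. We have $u^\circ_{e_k}=y^\circ_{j_k}-y^\circ_{i_k}-b_k$, and all other entries are nonnegative.

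Conversely, given $\uv$, put $\hat y_j=U_j-j$ for $0\le j\le q$. Then $q\,\gv^T\uv-\cv^T\hat\yv$ does not depend on $\uv$. Points of equal label are connected by arcs. So if all equations hold up to $\eps'$, then $|U_e-h_e-\hat y_{\ell(e)}|\le M\eps'$ for all $e$. We take $\eps'=\eps/(2M)$.

\emph{Drawing in the grid.} In the first binary tree, order the children by their intervals, and let $H$ be the height. Draw a non-leaf node of depth $i$ in column $i-H-2$ and in the row numbered by its smallest leaf. Its link to the first child is horizontal. Its link to the second child follows its own column to that child's row, and then turns right. Extend the link of leaf $e$ along row $e$ to column $0$. There are no crossings, because the rows passed by a vertical link are occupied only in columns to its right. Draw the second tree in the same way on the other side of column $0$, and connect the roots through row $0$.

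Now double all coordinates. The drawing becomes an \emph{induced} subgraph of the grid: two adjacent drawn pixels must be an original point and the midpoint of a drawn segment at that point. Declare the edge from column $0$ to column $1$ in row $2e$ to be chord $e$. This is a graph $\Hc$ as in Section~\ref{sec:laminar}, inside a square grid of side $O(M)$.

Use the sample of Section~\ref{sec:laminar} on $\Hc$. Give the other pixels the values $2+\Lambda,\,2+2\Lambda,\dots$, where $\Lambda=\lceil3n_G^2/\gamma\rceil$ and $n_G$ is the number of pixels. The next lemma, proved in Section~\ref{app:pad}, says that these pixels do not interfere. We write $\Jc_\Hc$ for the objective on $\Hc$ alone.

\begin{lemma}
\label{lem:pad}
Let $\wv$ be $\gamma$-optimal on the grid. Suppose that $\wv^\circ\ge\zerov$, or that $\wv=\wv^*$ and $w^*_e>0$ wherever $w_e^\circ<0$. Then there are weights $\wv'\ge\zerov$ on $\Hc$ that agree with $\wv$ on the chords and satisfy $\Jc_\Hc(\wv')\le\Jc_\Hc(\wv^\circ)+2\gamma$.
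\end{lemma}

Applying Lemma~\ref{lem:key} to $\wv'$ gives the result for images.

\begin{theorem}
\label{thm:grid}
Fix the index pairs in \eqref{eq:diff} and $0<\eps\le1$. There are a four-neighbor grid with $O(p^2q^4)$ pixels, edges $e_1,\dots,e_p$, numbers $\theta,\gamma\ge(\eps/(2pq))^{O(1)}$, and affine maps $(\bv,\cv)\mapsto\xv$ and $\wv\mapsto\hat\yv$ with the following property. Let $\yv^\circ\in[0,1]^q$, and suppose that either
\begin{itemize}
\item[(i)] $\yv^\circ$ satisfies all constraints and $\wv$ is $\gamma$-optimal for the image $\xv$; or
\item[(ii)] $\wv=\wv^*$, and $\yv^\circ$ satisfies every constraint $k$ for which $w^*_{e_k}=0$.
\end{itemize}
Then $\cv^T\hat\yv\le\cv^T\yv^\circ+\eps$, and for all $k$,
\[
 \left|\,w_{e_k}/\theta-(\hat y_{j_k}-\hat y_{i_k}-b_k)\right|\le\eps .
\]
In particular, $\hat\yv$ violates no constraint by more than $\eps$.
\end{theorem}

\section{Limits of Closed Form Solutions}
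\label{sec:limits}

\subsection{Evaluating Circuits with Learned Weights}
A \emph{max-min circuit} starts from $y_0=0$ and computes $y_1,\dots,y_q$. Gate $k$ is a function $G_k(\yv)$ equal to the maximum or the minimum of $y_i+\beta$ and $y_j+\beta'$, where $i,j<k$ and $|\beta|,|\beta'|\le1$. Assume that the computed values $\yv^\circ$ lie in $[0,1]^q$. For a maximum, impose $y_k\ge G_k(\yv)$ and set $c_k=3^{-k}$. For a minimum, impose $y_k\le G_k(\yv)$ and set $c_k=-3^{-k}$. This is a program \eqref{eq:diff} with $2q$ constraints, all satisfied by $\yv^\circ$.

\begin{lemma}
\label{lem:circuit}
If $\hat\yv$ violates these constraints by at most $\eps$, and $\cv^T\hat\yv\le\cv^T\yv^\circ+\eps$, then $\|\hat\yv-\yv^\circ\|_\infty\le4\cdot3^q\eps$.
\end{lemma}
\begin{proof}
Let $\rho_k=\text{sign}(c_k)(\hat y_k-G_k(\hat\yv))\ge-\eps$. Gates are $1$-Lipschitz in the maximum norm. By induction,
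\[
 |\hat y_k-y_k^\circ|\le\sum_{j\le k}|\rho_j|,\qquad
 \text{sign}(c_k)(\hat y_k-y^\circ_k)\ge\rho_k-\sum_{j<k}|\rho_j| .
\]
Since $\sum_{k>j}3^{-k}\le3^{-j}/2$ and $\rho_k\ge|\rho_k|-2\eps$, we obtain
\[
 \eps\ge\cv^T(\hat\yv-\yv^\circ)\ge\sum_k3^{-k}\left(\rho_k-\tfrac12|\rho_k|\right)\ge\tfrac12\,3^{-q}\sum_k|\rho_k|-\eps .\qedhere
\]
\end{proof}

Add one \emph{test} constraint $y_j-y_i\ge b$. Let $e$ be its edge in Theorem~\ref{thm:grid}, and put $\mu=y_j^\circ-y_i^\circ-b$ and $\eps_1=9\cdot3^q\eps$. If $\mu\ge0$ or $w_e^*>0$, then condition (ii) holds, and Lemma~\ref{lem:circuit} gives $|w_e^*/\theta-\mu|\le\eps_1$. As $w_e^*\ge0$, in all cases
\begin{equation}
\label{eq:relu}
 |w_e^*/\theta-\max(\mu,0)|\le\eps_1,\qquad\text{and}\qquad w_e^*=0\ \text{ if }\mu<-\eps_1 .
\end{equation}

\begin{theorem}
\label{thm:phard}
Given one image with rational pixel values and an edge $e$ of its four-neighbor grid, deciding whether $w_e^*>0$ is P-hard under NC reductions. The same holds for the complete topology when the input is a covariance matrix.
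\end{theorem}
\begin{proof}
Evaluating a monotone Boolean circuit is P-complete \cite{Goldschlager}. Such a circuit is a max-min circuit with values in $\{0,1\}$, where an input bit $\beta$ is the gate $\max(y_0+\beta,y_0+\beta)$. Use the test $y_q-y_0\ge1/2$ and $\eps_1=1/4$. By \eqref{eq:relu}, $w_e^*>0$ exactly when the output is $1$. Each block of layers depends only on its own constraint. The rest of the construction uses inclusion of intervals, counting, and sums, products and quotients of numbers of polynomial length. Hence it is in NC. The complete topology is treated in Section~\ref{app:ext}.
\end{proof}

\subsection{An Unconditional Lower Bound}
We use a broad notion of closed form. A \emph{formula of size $\sigma$ with $R$ stages} keeps a list of at most $\sigma$ real numbers, which initially holds the pixel values. In each stage it appends the values of rational functions of the listed numbers, with real coefficients and degree at most $\sigma$, without dividing by zero. The functions may be chosen in an arbitrary way from the signs of the listed numbers. The last entry is the output.

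Formula \eqref{eq:cf} has one stage. Sorting, thresholding, selecting a minimum spanning tree, taking a determinant and inverting a matrix each need a constant number of stages and polynomial size. So does a projected gradient step or a Newton step on a given support. Radicals and transcendental functions are not included.

\begin{theorem}
\label{thm:formula}
For every $k\ge1$ there are a four-neighbor grid with $O(k^6)$ pixels, an edge $e$, a number $\omega>0$, and a line segment of images with these properties. On the segment, $0\le w_e^*\le2\omega$. At $2^k+1$ equally spaced images, alternately $w_e^*\ge\omega$ and $w_e^*=0$. Every formula that approximates $w_e^*$ on the segment with error less than $\omega/2$ satisfies
\[
 (R+1)^2\log_2(3\sigma)>k .
\]
\end{theorem}
\begin{proof}
Let $\beta_i=2^{-i-3}$ and $|\lambda|\le1/8$. Consider the circuit
\[
 X_0=\tfrac12+\lambda,\quad Y_0=\tfrac12,\quad X_i=\max(X_{i-1},Y_{i-1}),\quad Y_i=\min(X_{i-1},Y_{i-1})+\beta_i
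\]
for $1\le i\le k$. Its values lie in $[3/8,3/4]$. The differences $\mu_i=X_i-Y_i$ satisfy $\mu_0=\lambda$ and $\mu_i=|\mu_{i-1}|-\beta_i$. By induction, $\mu_k=(-1)^j\beta_k$ at $\lambda=-1/8+2j\beta_k$ for $0\le j\le2^k$, and $\mu_k$ is linear between these points. Use the test $X_k-Y_k\ge0$ and $\eps_1=\beta_k/3$. The vector $\bv$, and hence the image, is affine in $\lambda$. The claims about $w_e^*$ follow from \eqref{eq:relu} with $\omega=2\theta\beta_k/3$.

Now run a formula along the segment. We claim that after $j$ stages the segment splits into $N_j$ intervals, possibly single points, on each of which all listed numbers are rational functions of $\lambda$ of degree at most $\sigma^{2j}$ without poles. Initially $N_0=1$. On one interval, the numbers that do not vanish identically have at most $\sigma^{2j+1}$ zeros in total. So all signs are constant on each of at most $3\sigma^{2j+1}$ subintervals. On each of these the next stage applies fixed rational functions, and clearing denominators multiplies the degree by at most $\sigma^2$. This proves the claim with $N_{j+1}\le3\sigma^{2j+1}N_j$.

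Subdivide once more according to the sign of the output minus $\omega/2$. That sign alternates at $2^k+1$ points, so
\[
 2^k<\prod_{j=0}^R3\sigma^{2j+1}\le(3\sigma)^{(R+1)^2}.\qedhere
\]
\end{proof}

Thus, on these $n$-pixel grids, formulas with a bounded number of stages need size $2^{\Omega(n^{1/6})}$, and formulas of polynomial size need $n^{\Omega(1)}$ stages. This holds although the permitted error is a quarter of the range of the weight.

\subsection{Error Bound for the Best Tree}
A coarse approximation of the objective does have a closed form. The following observation combines the tree selection of Chow and Liu \cite{ChowLiu} with Grimmett's bound on the number of spanning trees \cite{Grimmett}. Unlike the error bound in \cite{LuOrtega}, which concerns \eqref{eq:cf} applied to all edges, it does not involve the unknown optimum.

\begin{proposition}
For any topology and any positive data $d_e$, let $\Tc$ be a minimum spanning tree for the lengths $d_e$. Then
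\[
 0\le\Jc_\Tc-\Jc(\wv^*)\le(n-1)\log2-\log n .
\]
The upper bound is attained on the complete graph with all $d_e=1$.
\end{proposition}
\begin{proof}
Put $v_e=d_ew_e^*$. Optimality under scaling gives $\sum_ev_e=n-1$. The tree $\Tc$ minimizes the product of the $d_e$ over spanning trees, so
\[
 \Jc_\Tc-\Jc(\wv^*)=\log\Big(T(\wv^*)\prod_{a\in\Tc}d_a\Big)\le\log T(\vv).
\]
The $n-1$ nonzero eigenvalues of $\Lm(\vv)$ have mean $2$, and hence $T(\vv)\le2^{n-1}/n$. On the complete graph with $d_e=1$, the weights $2/n$ give equality.
\end{proof}
For $\alpha=0$, $\Jc$ is twice the negative log-likelihood per sample up to a constant, so the loss is less than half a bit per node.

\section{Conclusion}
\label{sec:conclusion}
We have shown that CGL estimation on cyclic topologies is at least as hard as linear programming, already for one sample and maximum degree three. The equations of the program arise from pairs of tree edges in the expansion around the acyclic solution. For one image on the pixel grid, finding the learned edges is P-hard, and the weights cannot be approximated by any shallow piecewise rational formula of polynomial size. Theorems~\ref{thm:phard} and~\ref{thm:formula} use pixel values with polynomially many bits, and they limit depth rather than sequential time. We leave open whether planar topologies admit a nearly linear time high-accuracy solver for all data.

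\section{Appendix}

\subsection{Proof of Lemma \ref{lem:key}}
\label{app:key}
Throughout, $c_0$ is a sufficiently small absolute constant.

\emph{Sizes of the data.} Every heavy pair has $d_ad_{a'}\le\delta^2$. Since $|t_C|\le n$, equation \eqref{eq:f} gives
\begin{equation}
\label{eq:fbound}
 |f_e|\le2n^3\delta^2 .
\end{equation}
Suppose that $P_e$ contains $k$ strong gadgets, $k'$ weak gadgets and $j$ fillers. Then $j\ge1$, because the link between the roots contains a filler, and
\[
 Z_e=1+k\delta^2+j\delta^3,\qquad Y_e=1+k(2\delta^2-2\delta^3+\delta^4)+2k'\delta^4+j\delta^6 .
\]
Hence $Z_e^2-Y_e=2(j+k)\delta^3+O(n^2\delta^4)$. By \eqref{eq:tau}, $\tau_e=-(j+k)\delta^3+O(n^2\delta^4)$, so
\[
 \delta^3/2\le|\tau_e|\le2n\delta^3 .
\]
It follows that $\|\xv\|_\infty\le2$, that $\delta^6/4\le d_a\le1$ on $\Tc$, and that $d_e=(Z_e+\tau_e)^2>0$ on the chords. We also have two facts about pairs.
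\begin{itemize}
\item[i.] Every constraint set equals $C_{aa'}$ for a heavy pair with $d_ad_{a'}\ge\delta^4$. For a member, take $o$ and the first edge of its gadget. For an intersection, take the first edges of the two gadgets.
\item[ii.] Every light pair has $d_ad_{a'}\le4n^2\delta^6$. Indeed, it either contains a filler or a tuning edge, or consists of two gadget edges of which at least one is weak.
\end{itemize}

\emph{The quadratic model.} Define
\[
 F(\uv)=\sum_{\{a,a'\}}d_ad_{a'}u(C_{aa'})^2+\fv^T\uv,
\]
where the sum is over unordered pairs of distinct tree edges. Completing the squares with \eqref{eq:f} gives
\begin{equation}
\label{eq:F}
 F(\uv)=\sum_{\text{heavy}}d_ad_{a'}\big(u(C_{aa'})-t_{C_{aa'}}\big)^2+\sum_{\text{light}}d_ad_{a'}u(C_{aa'})^2+\delta^5\gv^T\uv-F_0,
\end{equation}
where $F_0\ge0$ does not depend on $\uv$. For $\uv^\circ$ the first sum vanishes. Since $|u^\circ(C)|\le n^2$ for every set $C$, fact ii gives
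\begin{equation}
\label{eq:Fcirc}
 F(\uv^\circ)\le2n^8\delta^6+\delta^5\gv^T\uv^\circ-F_0\le1/2 .
\end{equation}

For $z>-1$ we have $z-\log(1+z)\ge z^2/(2+2|z|)$, and for $|z|\le1/2$ we have $|z-\log(1+z)-z^2/2|\le|z|^3$. Apply these to the eigenvalues of $\Km-\Id$, where $\Km\succ0$. With $r=\|\Km-\Id\|_F$,
\begin{equation}
\label{eq:Phi}
 \Phi(\Km)\ge\frac{r^2}{2(1+r)},\qquad\text{and}\qquad|\Phi(\Km)-r^2/2|\le r^3\ \text{ if }r\le1/2 .
\end{equation}

\emph{Upper bound at $\wv^\circ$.} The tree weights in \eqref{eq:wcirc} are positive, since $1/d_a\ge1>\theta n^2$. They make the diagonal of $\Km(\wv^\circ)$ equal to one. By \eqref{eq:offdiag},
\[
 \tfrac12\|\Km(\wv^\circ)-\Id\|_F^2=\theta^2\sum_{\{a,a'\}}d_ad_{a'}u^\circ(C_{aa'})^2\le\tfrac12\theta^2n^6 .
\]
So $\Km(\wv^\circ)\succ0$. As $\theta^3n^9\le\theta^2\delta^6$, equations \eqref{eq:expand}, \eqref{eq:tau} and \eqref{eq:Phi} yield
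\begin{equation}
\label{eq:upper}
 \Jc(\wv^\circ)-\Jc_\Tc\le\theta^2\big(F(\uv^\circ)+\delta^6\big).
\end{equation}

\emph{Lower bound at $\wv$.} Note that $\delta^{20}=\theta^2\delta^6$. By \eqref{eq:Fcirc} and \eqref{eq:upper}, the hypothesis on $\wv$ implies $\Jc(\wv)\le\Jc_\Tc+\theta^2$. We claim that
\begin{equation}
\label{eq:apriori}
 \wv\ge\zerov\ \text{ and }\ \Jc(\wv)\le\Jc_\Tc+\theta^2\quad\Longrightarrow\quad r:=\|\Km(\wv)-\Id\|_F\le10n^4\theta .
\end{equation}
Each chord $e$ lies in some member. If $a$ is the first edge of that member's gadget, then $r\ge K_{oa}\ge\delta^2w_e$. With \eqref{eq:fbound}, this gives $|\sum_es_ew_e|\le\kappa r$, where $\kappa=2n^4\theta<1/10$. Hence, by \eqref{eq:expand} and \eqref{eq:Phi},
\[
 \frac{r^2}{2(1+r)}\le\kappa^2+\kappa r .
\]
If $r\ge1$, the left side is at least $r/4$, which is impossible. So $r<1$ and $r^2/4\le\kappa^2+\kappa r$. This gives $r\le5\kappa$, which proves \eqref{eq:apriori}.

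Now $r^3\le1000n^{12}\theta^3\le\theta^2\delta^6$. Dropping the diagonal terms from $r^2$, we get
\begin{equation}
\label{eq:lower}
 \Jc(\wv)-\Jc_\Tc\ge\theta^2\big(F(\uv)-\delta^6\big).
\end{equation}

\emph{Comparison.} By \eqref{eq:upper}, \eqref{eq:lower} and the hypothesis, $F(\uv)\le F(\uv^\circ)+3\delta^6$. Let $V$ be the largest value of $|u(C)-t_C|$ over the constraint sets. Then \eqref{eq:F}, \eqref{eq:Fcirc} and fact i give
\[
 \delta^4V^2+\delta^5\gv^T\uv\le\delta^5\gv^T\uv^\circ+5n^8\delta^6 .
\]
First, $\gv^T\uv\le\gv^T\uv^\circ+5n^8\delta\le\gv^T\uv^\circ+\eps'$. Second, the members cover $[M]$, so $0\le u_e\le n+V$. Thus $|\gv^T\uv|\le n(n+V)$, while $|\gv^T\uv^\circ|\le n^2$. Therefore $V^2\le\delta(3n^2+nV)$, and $V\le3n\sqrt\delta\le\eps'$. \qed

\subsection{Proof of Lemma \ref{lem:pad}}
\label{app:pad}
Call a grid edge \emph{outer} if it is not in $\Hc$. Since $\Hc$ is induced, each outer edge has an endpoint outside $\Hc$, and so $d_e\ge\Lambda^2$. Halving $w_e$ lowers the linear part of $\Jc$ by $d_ew_e/2$ and divides $T$ by at most two. By $\gamma$-optimality, $d_ew_e\le2(\log2+\gamma)\le4$. Thus outer weights are at most $4/\Lambda^2$.

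Fix the outer weights, and let $\Delta$ be the Schur complement of their Laplacian onto the nodes of $\Hc$. The eliminated block is positive definite because $T(\wv)>0$, and it does not involve the weights on $\Hc$. As a function of those weights $\vv$, the grid objective is therefore a constant plus
\[
 \Jc_\Delta(\vv)=\sum_{e\in\Hc}d_ev_e-\log\det\nolimits_{\text{red}}\big(\Lm(\vv)+\Delta\big),
\]
where $\det_{\text{red}}$ is the reduced determinant. This function is convex, and $\Jc_\Delta\le\Jc_\Hc$ because $\Delta\succeq0$.

The restriction $\wv_\Hc$ of $\wv$ to $\Hc$ satisfies
\begin{equation}
\label{eq:compare}
 \Jc_\Delta(\wv_\Hc)\le\Jc_\Delta(\wv^\circ)+\gamma .
\end{equation}
If $\wv^\circ\ge\zerov$, this follows from $\gamma$-optimality. In the other case, a short step from $\wv^*_\Hc$ toward $\wv^\circ$ stays nonnegative. It cannot lower $\Jc_\Delta$, so $\Jc_\Delta(\wv^*_\Hc)\le\Jc_\Delta(\wv^\circ)$ by convexity.

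Let $\onev_\Tc$ denote unit weights on $\Tc$. Take a vector $\phi$ on the nodes of $\Hc$ that vanishes at one node, and extend it by zero to the grid. The Schur complement minimizes energy over extensions, and there are at most $2n_G$ outer edges. Hence
\[
 \phi^T\Delta\phi\le\frac{8n_G}{\Lambda^2}\|\phi\|_\infty^2\le\eta\,\phi^T\Lm(\onev_\Tc)\phi,\qquad\eta:=\frac{8n_G^2}{\Lambda^2},
\]
where the last step is Cauchy--Schwarz along a tree path. Both matrices annihilate constants, so $\Delta\preceq\eta\Lm(\onev_\Tc)$. Put $\wv'=\wv_\Hc+\eta\onev_\Tc$. Since $d_a\le1$ on $\Tc$ and $n_G\eta\le\gamma$,
\[
 \Jc_\Hc(\wv')\le\Jc_\Delta(\wv_\Hc)+n_G\eta\le\Jc_\Delta(\wv^\circ)+2\gamma\le\Jc_\Hc(\wv^\circ)+2\gamma .
\]
This proves the lemma. \qed

\subsection{Regularization and the Complete Topology}
\label{app:ext}
\emph{Positive $\alpha$.} Regularization adds $2\alpha\sum_ew_e$ to the objective, and this term is nonnegative for $\wv\ge\zerov$. So each comparison with $\wv^\circ$, including \eqref{eq:compare}, remains valid for the unregularized objective with an extra error $2\alpha\|\wv^\circ\|_1\le20\alpha n\delta^{-6}$. For $\alpha\le\delta^{27}$ this is at most $\gamma$, and the total error is at most $3\gamma=\delta^{20}$, as Lemma~\ref{lem:key} requires. The problem with sample $\zeta\xv$ and parameter $\alpha$ is the problem with sample $\xv$ and parameter $\alpha/\zeta^2$, with all weights divided by $\zeta^2$. Hence all the single-sample results hold for any given $\alpha>0$, after scaling $\xv$ and $\theta$.

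\emph{Complete topology.} Take the graph $\Hc$ used for Theorem~\ref{thm:phard}, without the surrounding pixels, and let $\wv^*$ be its optimum. Equation \eqref{eq:relu} holds for it by the same proof, with $\Delta=0$. Let $\rho_{ij}$ be the sum of the $d_a$ along the tree path from $i$ to $j$. This is the effective resistance for the weights \eqref{eq:cf} on $\Tc$, and $\rho_{ij}\le2$.

Since $\Jc(\wv^*)\le\Jc_\Tc$, \eqref{eq:apriori} gives $\Km(\wv^*)\succeq(1-10n^4\theta)\Id$. So the effective resistances $\rho^*_{ij}$ for $\wv^*$ are at most $(1+20n^4\theta)\rho_{ij}$. Keep the data on $\Hc$, and put $d_{ij}=(1+20n^4\theta)\rho_{ij}$ on every other pair. On these pairs $\partial\Jc/\partial w_{ij}=d_{ij}-\rho^*_{ij}\ge0$. Thus $\wv^*$, extended by zero, is optimal on the complete topology.

It remains to check that these data come from a covariance matrix. Put $\Sm=-\frac12\Pi(d_{ij})\Pi$, where $d_{ii}=0$ and $\Pi=\Id-\onev\onev^T/n$. Then $\xiv_{ij}^T\Sm\xiv_{ij}=d_{ij}$. For all pairs, including the chords, $d_{ij}=\rho_{ij}+O(n^4\theta)$. So $\Xim^T\Sm\Xim$ differs entrywise from $\Dm$ by $O(n^4\delta^7)$. Since $d_a\ge\delta^6/4$, this matrix is positive definite by diagonal dominance. The columns of $\Xim$ span $\onev^\perp$ and $\Sm\onev=\zerov$, so $\Sm\succeq0$. This completes the proof of Theorem~\ref{thm:phard}. \qed

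\end{document}
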